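# Trees can have any scale-variant persistence diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holes in the point cloud that diffusion assigns to a network are often read as evidence of loops in the network. We ask which holes can occur when the network has no cycles, and we prove that all of them can. After normalization by the diameter, the scale-variant persistence diagrams of unweighted trees of radius at most five are dense among all diagrams. This holds simultaneously in every positive degree, with independent prescriptions at the different timescales. Moreover, up to rescaling and one outlier, a single tree can follow any continuous motion of a finite Euclidean configuration. Both results hold for the Euclidean distance between transition probabilities and for the standard diffusion distance. For the latter, we show that a hole surviving in the limit of infinite timescale does certify a cycle.

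## I. Introduction

Loops are among the most informative features of a complex network, and persistent homology is a common tool for measuring them. Tran, Vo, and Hasegawa [1] map each node to the distribution, at time $\tau$, of a random walker released from it. They compute the Vietoris–Rips diagram of the resulting point cloud and stack these diagrams over $\tau$. The one-dimensional holes in this *scale-variant* diagram are interpreted as information about the loops of the network. Diffusion distances are similarly used to find loops in high-dimensional data [2].

This interpretation suggests that a tree should have few holes, for three reasons. Firstly, the shortest-path metric of a tree has no Vietoris–Rips homology in positive degree [3]. Secondly, the same is true of its effective resistance, which is again a tree metric. Thirdly, diffusion smooths, so one expects the early diagrams to restrict the later ones.

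Herein, we ask which scale-variant diagrams belong to trees. We show that, up to changes of scale and an arbitrarily small error, every diagram does. A tree can display a prominent loop at one timescale, nothing at the next, and a seven-dimensional void at a third. It can also imitate any given network throughout an interval of timescales. We then identify a regime in which the usual interpretation is valid.

## II. Method

### A. Point clouds and normalized diagrams

Let $\mathcal G$ be a connected undirected network with at least two nodes. Let $W$ be the diagonal matrix of node strengths, $\mathcal L$ the combinatorial Laplacian, and $\mathcal N=W^{-1/2}\mathcal LW^{-1/2}$. A walker released from $x$ is at $z$ at time $\tau$ with probability

$$p_z(\tau|x)=h_{xz}(\tau)W_z,\qquad h(\tau)=W^{-1/2}e^{-\tau\mathcal N}W^{-1/2}.$$

We consider the Euclidean distance of Ref. [1] and the diffusion distance of Coifman and Lafon [4]:

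$$\Delta^{\rm E}_\tau(x,y)^2=\sum_z\big[p_z(\tau|x)-p_z(\tau|y)\big]^2,\qquad 
\Delta^{\rm D}_\tau(x,y)^2=\sum_z\frac{\big[p_z(\tau|x)-p_z(\tau|y)\big]^2}{W_z}.$$

The symbol $\Delta_\tau$ stands for either one.

Homology is taken over any fixed field. The *normalized diagram* $\widetilde D_{l,\tau}(\mathcal G)$ is the degree-$l$ Vietoris–Rips diagram of $\Delta_\tau/\max\Delta_\tau$. This normalization appears in Refs. [1,5], and on logarithmic axes it is a translation along the diagonal. For $l\ge1$, the normalized diagram is a finite multiset in the triangle

$$\mathbb T=\{(b,d):0\le b<d\le1\}.$$

We write $d_{\rm B}$ for the bottleneck distance and use the stability theorem [6]: if a correspondence between two totally bounded spaces changes distances by at most $\varepsilon$, then their diagrams are within $\varepsilon$ in every degree.

### B. Attainable targets

Let $I\subset(0,\infty)$ be compact. A *target* is a finite family of points $z_i(t)$ in a Euclidean space, depending continuously on $t\in I$.

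We call a target *attainable* if the following holds for every $\varepsilon>0$ and every sufficiently large $\theta$. There are an unweighted tree of radius at most five and a surjective labeling $\varphi$ of its nodes by the indices $i$ such that, for each of the two distances, some positive continuous function $s$ satisfies

$$\Big|\,s(t)\,\Delta_{\theta t}(x,y)-\|z_{\varphi(x)}(t)-z_{\varphi(y)}(t)\|\,\Big|\le\varepsilon \tag{1}$$

for all nodes $x,y$ and all $t\in I$. Thus every node of the tree is accounted for.

Attainability is preserved under multiplication by a positive continuous function of $t$. It is also preserved under uniform limits of the pairwise distances, and labels that coincide in the limit may be merged.

### C. Realization of tree matrices

A *tree matrix* is a real symmetric matrix $H$ indexed by the nodes of a tree. Its entries are negative on the edges, zero on the other off-diagonal positions, and arbitrary on the diagonal. Our main tool is the following statement (see Appendix A).

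**Proposition.** *Let $H$ be a tree matrix on a tree of radius at most two. For any distinct nodes $x_1,\dots,x_M$ and any $a_1,\dots,a_M>0$, the target*

$$z_0=0,\qquad z_i(t)=a_i\,e^{-tH}e_{x_i} \tag{2}$$

*is attainable.*

The proof has three ingredients. Bushes of short branches give each node an adjustable mass. Very heavy leaves absorb the walker and thereby adjust the diagonal of $H$. Finally, a leaf whose escape rate nearly equals the overall absorption rate amplifies the position of its neighbor by a large factor. After rescaling, only these resonant leaves remain visible, and all other nodes collapse to $z_0$.

## III. Results

### A. Prescribing the point clouds

Fix any times $0<t_1<\dots<t_K$, and let $I=\{t_1,\dots,t_K\}$.

**Theorem 1.** *Let $z_0=0$, and let $z_i(t_k)\in[0,\infty)^n$ be arbitrary for $1\le i\le M$ and $1\le k\le K$. This target is attainable.*

The proof is in Appendix B. No relation between the configurations at different times is required. Any finite configuration can be translated into the nonnegative orthant, so a tree can take any shape at the cost of one extra point.

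### B. Prescribing the scale-variant diagram

The extra point can be placed so that it affects neither the holes nor the normalization (see Appendix C).

**Theorem 2.** *For $l\ge1$ and $1\le k\le K$, let $D_{l,k}$ be finite multisets in $\mathbb T$, all but finitely many of them empty. For every $\varepsilon>0$ and every sufficiently large $\theta$, there is an unweighted tree $T$ of radius at most five such that, for both distances,*

$$d_{\rm B}\big(\widetilde D_{l,\theta t_k}(T),\,D_{l,k}\big)\le\varepsilon\qquad\text{for all } l\ge1 \text{ and all } k. \tag{3}$$

The normalized diagrams of every network lie in $\mathbb T$, so Theorem 2 completely describes the closure of the diagrams of trees. In particular, a hole of a tree can be born near $0$ and persist almost up to the diameter of the cloud.

It follows that no continuous statistic of these diagrams can certify a cycle at all timescales. A bottleneck-continuous function of them that vanishes on every tree, for every $\theta$, vanishes identically.

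### C. Following a continuous motion

The next result shows that the phenomenon does not depend on sampling finitely many timescales (see Appendix B).

**Theorem 3.** *Let $I\subset(0,\infty)$ be a compact interval, and let $z_1,\dots,z_M:I\to\mathbb R^n$ be continuous. For every $\varepsilon>0$, there is an attainable target $z_0',\dots,z_M'$ such that, for all $i,i'\ge1$ and $t\in I$,*

$$\Big|\,\|z_i'-z_{i'}'\|-\|z_i-z_{i'}\|\,\Big|\le\varepsilon,\qquad \|z_i'-z_0'\|\ge1/\varepsilon. \tag{4}$$

*Consequently, the positive-degree diagrams of $\{z_i(t)\}$ are approximated, uniformly on $I$ and to any accuracy, by those of $s(t)\Delta_{\theta t}$ for a single unweighted tree of radius at most five.*

Taking $z_i(t)$ to be the diffusion cloud of a given network yields a tree that imitates that network on all of $I$. Taking the configurations of Appendix C yields a tree whose rescaled diagram follows any finite family of continuous curves in $\mathbb T$.

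### D. Considerations on the diffusion timescale

The dilation $\theta$ cannot be omitted. In every network, distinct nodes satisfy

$$e^{-2\tau}\le\Delta^{\rm E}_\tau(x,y)\le\sqrt2 \tag{5}$$

(see Appendix D). Hence a normalized hole born near $0$ requires a large $\tau$.

In the results above, the tree depends on the timescale. If the tree is fixed first, the conclusion is reversed (see Appendix D).

**Theorem 4.** *For the distance $\Delta^{\rm D}$, every fixed weighted tree $T$ satisfies $d_{\rm B}(\widetilde D_{l,\tau}(T),\varnothing)\to0$ as $\tau\to\infty$, for all $l\ge1$.*

In contrast, the normalized cloud of a cycle with at least four nodes converges to a regular polygon, which has a one-dimensional hole. Survival as $\tau\to\infty$ is therefore a nonvacuous certificate that the network contains a cycle.

## IV. Concluding remarks and discussion

We have shown that, up to scale, the absence of cycles places no restriction on the holes of a diffusion cloud over a bounded range of timescales. This does not conflict with the classification experiments of Ref. [1], which need only that different networks have different diagrams. It limits what can be inferred from a hole.

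The closest universality results known to us concern spectral embeddings. Babecki and Shiroma [7] realize every polytope, up to affine equivalence, in a selected Laplacian eigenspace of a weighted and generally dense graph. Izmestiev [8] uses the edge graph of the polytope together with vertex weights. Theorems 1 and 3 are approximate and include an extra point. However, they use unweighted trees, retain all eigenmodes, and control the distances themselves at many timescales. Chambers *et al.* [9] show that every link occurs within a vineyard of distance functions on a manifold. There the manifold and the moving base point are both designed, whereas here the evolution is imposed by the heat equation.

Several of our tools are classical. Emulating a finite matrix by the slow modes of a larger space goes back to Colin de Verdière [10]. Lemma 2 is a standard inverse eigenvalue construction [11]. The eigenspace structure used for Theorem 4 is that of Fiedler [12] and of Kirkland, Neumann, and Shader [13].

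Our results have limitations. The trees are very large and contain hubs, and we give no bound on their size. Their clouds are small before rescaling. The approximation is in the ordinary bottleneck distance, so it does not control tiny bars that may look long on logarithmic axes. In Theorem 3, unlike Theorem 2, the holes are small compared with the distance to the outlier. We do not know whether trees of bounded degree are also universal.

## Appendix A: Proof of the realization of tree matrices

We write $\widehat\Gamma$ for the Laplace transform of $\Gamma$, and we use the following form of the continuity theorem.

**Lemma 1.** *Let $\Gamma_\nu(t)$ and $\Gamma(t)$ be matrices of a fixed size, each a finite sum of terms $e^{-\lambda t}\xi\xi^\top$ with $\lambda\ge-c$. Suppose that $\widehat\Gamma_\nu(\zeta)\to\widehat\Gamma(\zeta)+C$ for all $\zeta>c$, where $C$ is constant. Then $\Gamma_\nu\to\Gamma$ uniformly on compact subsets of $(0,\infty)$.*

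*Proof.* By polarization, it suffices to treat scalars. Put $\sigma=1/(\lambda+c+1)$ and form the measures $\mu_\nu=\sum\xi^2\sigma\,\delta_\sigma$ on $[0,1]$. Define $\mu$ from $\Gamma$ in the same way. For $|u|<1$,

$$\widehat\Gamma_\nu(c+1+u)=\int\frac{d\mu_\nu(\sigma)}{1+u\sigma}.$$

The total masses are therefore bounded, and every weak limit has the moments of $\mu+C\delta_0$. Hence $\mu_\nu\to\mu+C\delta_0$. Finally,

$$\Gamma_\nu(t)=\int\sigma^{-1}e^{-(1/\sigma-c-1)t}\,d\mu_\nu(\sigma).$$

The integrand, extended by zero at $\sigma=0$, is jointly continuous on $[0,1]\times(0,\infty)$. ∎

### 1. Masses

Let $S'$ be an unweighted tree of radius at most three, with Laplacian $\mathcal L$. Let $m$ be a positive diagonal matrix, and put

$$\Gamma(t)=m^{-1/2}e^{-t\,m^{-1/2}\mathcal Lm^{-1/2}}m^{-1/2},\qquad \psi_x(t)=m^{1/2}\Gamma(t)e_x. \tag{A1}$$

Then $\widehat\Gamma(\zeta)=(\mathcal L+\zeta m)^{-1}$, and the Gram matrix of the $\psi_x(t)$ is $\Gamma(2t)$. We claim that the target $(\psi_x)$ is attainable.

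Fix positive integers $r_x$. Attach to each $x$ a total of $n_x=\lfloor\theta m_x/(2r_x)\rfloor$ new neighbors, each carrying $r_x-1$ leaves. Give $x$ and all these new nodes the label $x$. The resulting tree $T$ has radius at most five.

The Laplace transform of $\theta h(\theta t)$ on $T$ is $(\mathcal L_T+\beta W)^{-1}$, where $\beta=\zeta/\theta$. We take its Schur complement onto $S'$. Eliminating the leaves changes the diagonal entry of each new neighbor of $x$ to

$$r_x(1+\beta)-\frac{r_x-1}{1+\beta}=1+(2r_x-1)\beta+O(\beta^2).$$

Eliminating these neighbors changes the diagonal entry of $x$ to

$$\deg_{S'}x+2r_xn_x\beta+O(1/\theta)\;\longrightarrow\;\deg_{S'}x+\zeta m_x.$$

By Lemma 1, $\theta h(\theta t)\to\Gamma(t)$ on $S'\times S'$, locally uniformly in $t>0$. Since $\Delta^{\rm D}_\tau(x,y)^2=(e_x-e_y)^\top h(2\tau)(e_x-e_y)$, we obtain

$$\sqrt\theta\,\Delta^{\rm D}_{\theta t}(x,y)\to\|\psi_x(t)-\psi_y(t)\|\qquad(x,y\in S'). \tag{A2}$$

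For the Euclidean distance, we have

$$\Delta^{\rm E}_\tau(x,y)^2=\sum_zW_z^2(h_{xz}-h_{yz})^2 .$$

The new nodes $z$ have bounded degree, so by Eq. (A2) they contribute $O(1/\theta)$. For $z\in S'$, we have $W_z/\theta\to m_z/(2r_z)$. Thus

$$\Delta^{\rm E}_{\theta t}(x,y)^2\to\sum_{z\in S'}\frac{m_z^2}{4r_z^2}\,(\Gamma_{xz}-\Gamma_{yz})^2. \tag{A3}$$

Choose $r_z=\lceil\rho\sqrt{m_z}\rceil$. As $\rho\to\infty$, the right side of Eq. (A3), multiplied by $4\rho^2$, tends to

$$\sum_zm_z(\Gamma_{xz}-\Gamma_{yz})^2=\|\psi_x-\psi_y\|^2 .$$

We therefore fix a large $\rho$ and use the scale factors $2\rho$ for $\Delta^{\rm E}$ and $\sqrt\theta$ for $\Delta^{\rm D}$.

It remains to locate the new nodes. The vectors $\Psi_v(\tau)=W_v^{-1/2}e^{-\tau\mathcal N}e_v$ realize $\Delta^{\rm D}_\tau$, and they satisfy

$$\|\dot\Psi_v\|\le1/\tau,\qquad W_v\dot\Psi_v=\sum_{v'\sim v}(\Psi_{v'}-\Psi_v).$$

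Sum the second relation over the nodes below a new edge. Their degrees total at most $2r_x$, so the edge has $\Delta^{\rm D}_{\theta t}$-length $O(1/\theta)$. All degrees in $T$ are $O(\theta)$, so its $\Delta^{\rm E}_{\theta t}$-length is $O(\theta^{-1/2})$. Both lengths tend to zero after rescaling, which proves the claim.

### 2. Absorption

Let $V\ne0$ be a diagonal matrix of nonnegative integers, supported within distance two of the center of $S'$. Define $\Gamma$ and $\psi_x$ by Eq. (A1) with $\mathcal L+V$ in place of $\mathcal L$. Then $(\psi_x)$ together with the origin is attainable.

To see this, attach $V_x$ leaves of mass $\mu$ to each $x$, apply the previous step, and let $\mu\to\infty$. The matrix in the exponent converges to the direct sum of $m^{-1/2}(\mathcal L+V)m^{-1/2}$ and a zero block. The vectors of the added leaves have norm at most $\mu^{-1/2}$.

### 3. Amplification

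Let $H$ be the given tree matrix on the tree $S$. Since $S$ has no cycles, we can choose positive masses $m^0$ with $m^0_xm^0_yH_{xy}^2=1$ on every edge. The matrix $B=(m^0)^{1/2}H(m^0)^{1/2}$ then equals $-1$ on every edge.

Fix numbers $\alpha_i>1$. Put $\alpha(x_i)=\alpha_i$, and put $\alpha(x)=0$ at the other nodes of $S$. Form $S'$ by attaching one leaf $y_i$ to each $x_i$. For large $\gamma$, set

$$V_{y_i}=0,\qquad m_{y_i}=(1-1/\alpha_i)/\gamma.$$

For $x\in S$, choose a positive integer $V_x$ and a mass $m_x$ with $|m_x-m_x^0|\le1/\gamma$ such that

$$\deg_{S'}x+V_x-\gamma m_x=B_{xx}+\alpha(x).$$

These choices give the exact identity

$$f^\top(\mathcal L+V-\gamma m)f=f_S^\top Bf_S+\sum_i\alpha_i^{-1}(f_{y_i}-\alpha_if_{x_i})^2. \tag{A4}$$

Choose $c\ge0$ such that $B+cm^0$ is positive definite. By Eq. (A4), all decay rates in $e^{\gamma t}\Gamma(t)$ are at least $-c$ when $\gamma$ is large.

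Let $E:\mathbb R^S\to\mathbb R^{S'}$ extend a vector by $f_{y_i}=\alpha_if_{x_i}$. We invert the form (A4) in the variables $f_S$ and $f_{y_i}-\alpha_if_{x_i}$. Since $m_{y_i}\to0$, this gives, for $\zeta>c$,

$$(\mathcal L+V-\gamma m+\zeta m)^{-1}\to E(B+\zeta m^0)^{-1}E^\top+\sum_i\alpha_ie_{y_i}e_{y_i}^\top .$$

The left side is the Laplace transform of $e^{\gamma t}\Gamma(t)$. By Lemma 1, the Gram matrix of the vectors $e^{\gamma t}\psi_x(t)$ converges to that of

$$(m_x^0)^{-1/2}e^{-tH}e_x\quad(x\in S),\qquad \alpha_i(m_{x_i}^0)^{-1/2}e^{-tH}e_{x_i}\quad(1\le i\le M).$$

These vectors, together with the origin, are therefore attainable. Take $\alpha_i=\kappa a_i\sqrt{m^0_{x_i}}$, divide by $\kappa$, and let $\kappa\to\infty$. The first family tends to the origin, and the second is the family in Eq. (2). ∎

## Appendix B: Proof of the universality of the point clouds

### 1. A tree matrix with prescribed slow modes

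Fix distinct positive numbers $v_1,\dots,v_R$. For $\omega\in(0,\infty)^R$, write

$$|\omega|=\sum_r\omega_r,\qquad f_\omega(u)=\sum_r\frac{\omega_r}{u+v_r}.$$

**Lemma 2.** *There is a tree matrix $H_\omega$ on a star with center $x$ whose eigenvalues are $v_1,\dots,v_R$ and which satisfies $(H_\omega+u)^{-1}_{xx}=f_\omega(u)/|\omega|$.*

*Proof.* The function $f_\omega$ has $R-1$ zeros $-d_r$, one between each pair of consecutive poles, and its derivative there is negative. Hence

$$\frac{|\omega|}{f_\omega(u)}=u+c-\sum_{r=1}^{R-1}\frac{b_r^2}{u+d_r}$$

for some $b_r>0$. Put $c$ at the center, $d_r$ at the leaves, and $-b_r$ on the edges. The Schur complement gives the stated formula, and its $R$ poles account for all eigenvalues. ∎

Take $M$ such stars, with weights $\omega_i$ and centers $x_i$. Add a node $o$ with diagonal entry $0$, and nodes $q_1,\dots,q_R$ with distinct diagonal entries $-u_j<0$. Let $H_0$ be the direct sum of these blocks.

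Let $J$ be the symmetric matrix with entry $1$ on each edge $ox_i$ and entry $\kappa_j\in(0,1]$ on each edge $oq_j$. Then

$$H=\Lambda(H_0-\eta J)$$

is a tree matrix on a tree of radius at most two, and $\|J\|\le\sqrt{M+R}$.

We let $\Lambda\to\infty$ and allow $\omega_i$, $u_j$, $\kappa_j$, and $\eta>0$ to depend on $\Lambda$. We assume that the $u_j$ stay in a compact subset of $(0,\infty)$, and that

$$\Lambda\eta\to0,\qquad \eta=o(|u_j-u_{j'}|)\quad(j\ne j'). \tag{B1}$$

By Weyl's inequality, $H_0-\eta J$ has eigenvalues $-u_j'=-u_j+O(\eta)$, and all its other eigenvalues are at least $-\eta\|J\|$. The corresponding orthonormal eigenvectors satisfy

$$(H_0+u_j')\phi_j=\eta J\phi_j .$$

The right side has norm $O(\eta)$. By Eq. (B1), we can therefore choose signs so that $\phi_j(q_j)\to1$.

On the stars and at the nodes $q_{j'}$ with $j'\ne j$, the eigenvalue equation gives

$$\phi_j(x_i)=\eta\,\phi_j(o)\frac{f_{\omega_i}(u_j')}{|\omega_i|},\qquad 
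\phi_j(q_{j'})=\frac{\eta\,\kappa_{j'}\,\phi_j(o)}{u_j'-u_{j'}} .$$

We substitute these expressions into the equation at $o$ and use $f_\omega(u)/|\omega|\le1/u$. The result is

$$[u_j'+o(1)]\,\phi_j(o)=\eta\,\kappa_j\,\phi_j(q_j).$$

Hence $\phi_j(o)=[1+o(1)]\,\eta\kappa_j/u_j$, however small $\kappa_j$ is.

Now expand $e^{-tH}e_{x_i}$ in eigenvectors. The modes other than the $\phi_j$ contribute a vector of norm at most $e^{\Lambda\eta\|J\|t}=O(1)$. With $a_i=|\omega_i|/\eta^2$, the Proposition shows that the origin together with the vectors

$$Z_i(t)=\sum_{j=1}^Rg_j(t)\,\frac{\kappa_j}{u_j}\,e^{\Lambda u_jt}f_{\omega_i}(u_j')\,\phi_j+O\!\left(\frac{|\omega_i|}{\eta^2}\right) \tag{B2}$$

is attainable. Here $g_j(t)\to1$ uniformly on $I$, and $g_j$ does not depend on $i$.

### 2. Proof of Theorem 1

Put $R=nK$, and divide the indices $j$ into $K$ consecutive groups of size $n$. Let the entries $A_{ij}$ in group $k$ be the coordinates of $z_i(t_k)$. By approximation, we may assume that all $A_{ij}$ are positive.

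For $Q>1$, take $u_j=v_j=Q^j$ and $\omega_{ir}=2\sqrt{u_r}\,A_{ir}$. Then

$$A'_{ij}:=\sqrt{u_j}\,f_{\omega_i}(u_j)=\sum_rA_{ir}\frac{2\sqrt{u_ju_r}}{u_j+u_r}=A_{ij}+O(Q^{-1/2}). \tag{B3}$$

Fix $Q$ for the moment. Let $F$ be the convex piecewise linear function with $F(0)=0$ and slope $Q^{kn+1/2}$ on $(t_k,t_{k+1})$ for $0\le k\le K$, where $t_0=-\infty$ and $t_{K+1}=\infty$.

For $j$ in group $k$, put $\beta_j=F(t_k)-u_jt_k$. The slope $u_j$ lies strictly between the two slopes of $F$ at $t_k$. Therefore

$$\beta_j+u_jt\le F(t),\qquad\text{with equality only at } t=t_k .$$

In particular, $\beta_j<0$. Also, $F(t_k)>0$, because all slopes of $F$ are positive.

Take $\eta=\Lambda^{-2}$ and $\kappa_j=u_j^{3/2}e^{\Lambda\beta_j}$, which is at most $1$ for large $\Lambda$. Condition (B1) holds, and the remainder in Eq. (B2) is $O(\Lambda^4)$. Consequently,

$$e^{-\Lambda F(t_k)}Z_i(t_k)=\sum_{j\in\text{group }k}A'_{ij}\,\phi_j+o(1).$$

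The $\phi_j$ are orthonormal. Letting $\Lambda\to\infty$ and then $Q\to\infty$ proves the theorem. ∎

### 3. Proof of Theorem 3

We first approximate the motion by exponentials. Write $z_i(t)=y_i(\sigma(t))$, where $\sigma(t)=e^{2t}/(1+e^{2t})$ and $y_i$ is extended continuously to $[0,1]$.

For an integer $P$, use the $R=n(P+1)$ indices $j=(p,c)$ with $0\le p\le P$ and $1\le c\le n$. Put

$$A_{ij}=\binom Pp^{1/2}y_{ic}(p/P),\qquad \mu_j=p.$$

The expression

$$(1+e^{2t})^{-P}\sum_j(A_{ij}-A_{i'j})^2e^{2\mu_jt} \tag{B4}$$

is the Bernstein polynomial of $\|y_i-y_{i'}\|^2$ evaluated at $\sigma(t)$. It therefore converges uniformly to $\|z_i(t)-z_{i'}(t)\|^2$. Fix a large $P$, and then perturb the $\mu_j$ slightly to make them distinct.

Take $u_j=1+\mu_j/\Lambda$, $v_r=r$, and $\kappa_j=1$. The Cauchy matrix $\big(1/(u_j+r)\big)$ has bounded entries and a determinant of exact order $\Lambda^{-R(R-1)/2}$. Hence the equations

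$$\sum_r\frac{\delta_{ir}}{u_j+r}=A_{ij}$$

have solutions $\delta_{ir}=o(\Lambda^{R^2})$.

Put $\omega_{ir}=\Lambda^{R^2}+\delta_{ir}$, which is positive for large $\Lambda$, and put $\eta=\Lambda^{-R^2-1}$. Condition (B1) holds. Since $u_j'-u_j=O(\eta)$, we have

$$f_{\omega_i}(u_j')=C_j+A_{ij}+o(1),$$

where $C_j=\Lambda^{R^2}\sum_r(u_j'+r)^{-1}$ tends to infinity and does not depend on $i$.

The remainder in Eq. (B2) is polynomial in $\Lambda$, and $\min I>0$. Thus, uniformly on $I$,

$$e^{-\Lambda t}Z_i(t)=\Xi(t)+\sum_jA_{ij}e^{\mu_jt}\phi_j+o(1),$$

where $\Xi(t)$ does not depend on $i$ and $\|\Xi(t)\|\to\infty$. Dividing by $(1+e^{2t})^{P/2}$ and using Eq. (B4) gives Eq. (4).

Finally, suppose that $z_0'$ is farther from each of the other points than their diameter. It then stays isolated until they span a full simplex, and afterward it is attached as a cone over a face. It therefore changes no diagram of positive degree, and the last assertion follows from stability. ∎

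## Appendix C: Proof of the universality of the normalized diagrams

We first build a configuration with essentially one bar $(b,d)\in\mathbb T$ in a given degree $l\ge1$.

We use the following result of Lim, Mémoli, and Okutan [14]. For the unit sphere $S^l$ with its geodesic distance $g$, the positive-degree Vietoris–Rips diagrams contain one bar $(0,\zeta_l)$ in degree $l$, where

$$\zeta_l=\arccos\!\big(-1/(l+1)\big)>\pi/2 .$$

All other bars of positive degree are born at or after $\zeta_l$.

Let $Y\subset S^l$ be finite and $\delta$-dense, with $\delta$ small. By stability, $Y$ has a bar in degree $l$ that is born by $2\delta$ and dies after $\pi/2$. Every other bar of positive degree either has length at most $4\delta$ or is born after $\pi/2$.

Let $\chi_y$ be the indicator of the cap of radius $\pi/4$ about $y$, normalized in $L^2(S^l)$. Then $\langle\chi_y,\chi_{y'}\rangle=\psi(g(y,y'))$, where $\psi$ is continuous and nonincreasing, $\psi(0)=1$, and $\psi=0$ from $\pi/2$ onward. The finitely many $\chi_y$ are constant on the cells of a finite partition, so they are isometric to nonnegative vectors in a finite-dimensional Euclidean space. Define

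$$\xi_y=\sqrt{\tfrac{d^2-b^2}{2}}\;\chi_y\;\oplus\;\tfrac{b}{\sqrt2}\,e_y\;\oplus\;\sqrt{\tfrac{1-d^2}{2}}\qquad(y\in Y).$$

These vectors are nonnegative and have squared norm $1/2$. For $y\ne y'$,

$$\|\xi_y-\xi_{y'}\|=\Phi(g(y,y')),\qquad \Phi(u)=\sqrt{b^2+(d^2-b^2)\,[1-\psi(u)]}.$$

The function $\Phi$ is continuous and nondecreasing. It starts at $b$ and equals $d$ from $\pi/2$ onward.

The positive-degree bars of $\{\xi_y\}$ are the images under $\Phi$ of those of $Y$, with collapsed bars discarded. As $\delta\to0$, one bar in degree $l$ tends to $(b,d)$, and the lengths of all the others tend to zero. This convergence is uniform in $(b,d)$, and the vectors $\xi_y$ depend continuously on $(b,d)$.

Now fix $k$. Take one such block for each point of each $D_{l,k}$, and place the blocks in mutually orthogonal coordinates. Append to every vector one common coordinate equal to $1/\sqrt2$, and add the origin. If there are no blocks, use the origin and a coordinate unit vector.

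Points in different blocks are at distance $1$, every other point is at distance $1$ from the origin, and the diameter is $1$. Below scale $1$, the complex is the disjoint union of the complexes of the blocks and the origin. At scale $1$, it is a full simplex. Its positive-degree diagrams are therefore arbitrarily close to the $D_{l,k}$.

By repeating points and adding zero coordinates, we may use the same $M$ and $n$ for all $k$. Apply Theorem 1 with error $\varepsilon'$. The rescaled cloud of the tree has diameter within $\varepsilon'$ of $1$, so its normalized distances are within $2\varepsilon'$ of the target distances. Stability gives Eq. (3). ∎

## Appendix D: Proofs of the statements on the timescale

### 1. Proof of Eq. (5)

The spectrum of $\mathcal N$ lies in $[0,2]$. Therefore

$$(h_{xx}-h_{yx})+(h_{yy}-h_{xy})\ge e^{-2\tau}\Big(\frac1{W_x}+\frac1{W_y}\Big).$$

After possibly exchanging $x$ and $y$, this gives

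$$p_x(\tau|x)-p_x(\tau|y)=W_x(h_{xx}-h_{yx})\ge e^{-2\tau}.$$

The upper bound holds for any two probability vectors. ∎

### 2. Proof of Theorem 4

Let $\lambda$ be the least positive eigenvalue of $\mathcal N$, and let $\Pi$ be the orthogonal projection onto its eigenspace. Then

$$e^{\lambda\tau}\Delta^{\rm D}_\tau(x,y)\to\|\xi_x-\xi_y\|,\qquad \xi_x=W_x^{-1/2}\Pi e_x,$$

and the $\xi_x$ are not all equal. By stability, it suffices to show that $\{\xi_x\}$ has no homology in positive degree at any scale.

If $\lambda$ is simple, the points lie on a line, which is a tree metric [3]. Suppose instead that $\lambda$ has multiplicity $m\ge2$. The Parter–Wiener theorem [15] states that, for a multiple eigenvalue of a symmetric matrix whose graph is a tree, deleting some node $o$ raises the multiplicity by one.

Only one eigenvalue of $\mathcal N$ lies below $\lambda$. Interlacing therefore shows that $\lambda$ is the least eigenvalue after $o$ is deleted. By the Perron–Frobenius theorem, exactly $m+1$ branches at $o$ have this eigenvalue, and each has a positive unit eigenvector $\psi_i$.

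Extend each $\psi_i$ by zero, and let $n$ be the unit vector proportional to $\big(-(\mathcal N\psi_i)(o)\big)_i$. Its entries are positive. A combination $\sum c_i\psi_i$ satisfies the eigenvalue equation of $\mathcal N$ exactly when $\sum c_in_i=0$. These combinations form a space of dimension $m$, so they are the whole eigenspace.

It follows that $\xi_x$ is a positive multiple of $\Pi\psi_i$ on branch $i$ and vanishes off these branches. In particular, $\xi_o=0$. Moreover,

$$\langle\Pi\psi_i,\Pi\psi_j\rangle=-n_in_j<0\qquad(i\ne j).$$

Thus the limiting cloud contains the origin and lies on rays that meet at obtuse angles.

Let $\xi\ne0$ be the outermost point on one ray, and let $\xi'$ be the next point inward, possibly the origin. Every point $\xi''\ne\xi$ of the cloud satisfies

$$\|\xi-\xi'\|\le\|\xi-\xi''\|,\qquad \|\xi'-\xi''\|\le\|\xi-\xi''\| .$$

At any scale, therefore, either $\xi$ is isolated or its link is a cone with apex $\xi'$. In both cases, deleting $\xi$ preserves homology in positive degree. Repeating this step leaves only the origin. ∎

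## References

[1] Q. H. Tran, V. T. Vo, and Y. Hasegawa, Scale-variant topological information for characterizing the structure of complex networks, Phys. Rev. E **100**, 032308 (2019); arXiv:1811.03573.

[2] S. Damrich, P. Berens, and D. Kobak, Persistent homology for high-dimensional data based on spectral methods, NeurIPS (2024); arXiv:2311.03087.

[3] J. M. Chan, G. Carlsson, and R. Rabadan, Topology of viral evolution, Proc. Natl. Acad. Sci. USA **110**, 18566 (2013), supplementary Theorem 2.1.

[4] R. R. Coifman and S. Lafon, Diffusion maps, Appl. Comput. Harmon. Anal. **21**, 5 (2006).

[5] M. De Domenico, Diffusion geometry unravels the emergence of functional clusters in collective phenomena, Phys. Rev. Lett. **118**, 168301 (2017).

[6] F. Chazal, V. de Silva, and S. Oudot, Persistence stability for geometric complexes, Geom. Dedicata **173**, 193 (2014).

[7] C. Babecki and D. Shiroma, Eigenpolytope universality and graphical designs, arXiv:2209.06349.

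[8] I. Izmestiev, The Colin de Verdière number and graphs of polytopes, Israel J. Math. **178**, 427 (2010).

[9] E. Chambers, C. Fillmore, E. Stephenson, and M. Wintraecken, Braiding vineyards, arXiv:2504.11203.

[10] Y. Colin de Verdière, Construction de laplaciens dont une partie finie du spectre est donnée, Ann. Sci. Éc. Norm. Supér. **20**, 599 (1987).

[11] D. Boley and G. H. Golub, A survey of matrix inverse eigenvalue problems, Inverse Problems **3**, 595 (1987).

[12] M. Fiedler, Eigenvectors of acyclic matrices, Czechoslovak Math. J. **25**, 607 (1975).

[13] S. Kirkland, M. Neumann, and B. L. Shader, Characteristic vertices of weighted trees via Perron values, Linear Multilinear Algebra **40**, 311 (1996).

[14] S. Lim, F. Mémoli, and O. B. Okutan, Vietoris–Rips persistent homology, injective metric spaces, and the filling radius, Algebr. Geom. Topol. **24**, 1019 (2024).

[15] C. R. Johnson, A. Leal Duarte, and C. M. Saiago, The Parter–Wiener theorem: refinement and generalization, SIAM J. Matrix Anal. Appl. **25**, 352 (2003).
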